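# Learnable and Unlearnable Equilibria in Large Random Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when equilibria can be learned in two-player games with $n$ actions per player and Gaussian payoffs of correlation $\Gamma\in[-1,0]$. This is the model in which Galla and Farmer conjectured that some games defeat every learning algorithm. For every $-1<\Gamma<0$, we prove that any rule that learns from payoff vectors stays at constant distance from all Nash equilibria for a number of rounds linear in $n$, the order needed to read the whole game. Both endpoints behave differently. Zero-sum games are solved approximately in a bounded number of rounds, and with independent payoffs an exact Nash equilibrium can be found in $n^{o(1)}$ rounds. For equilibria perturbed by mutation or by Boltzmann exploration, and $-1<\Gamma<0$, we give an exact criterion. Where it holds, an uncoupled variant of mutation-bias learning succeeds in a bounded number of rounds. Where it fails, every rule needs linearly many. For Boltzmann exploration, the criterion is the stability condition that Galla and Farmer derived by non-rigorous methods.

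## 1 Introduction

Multi-agent reinforcement learning is well understood in two-player zero-sum games, where a small perturbation of the learning rule yields convergence to an approximate equilibrium, e.g., [1, 12]. The mutation-bias learning (MBL) of Bauer et al. [4] perturbs the rule by a mutation term, and is approximated by a replicator-mutator dynamics. Its authors ask how convergence can be predicted as the number of strategies grows, and when no choice of parameters will help. They leave open the case of non-zero-sum games without strict equilibria.

Large random games are a natural test for these questions. Galla and Farmer [13] studied experience-weighted attraction learning, a form of Boltzmann Q-learning, in games whose payoffs have correlation $\Gamma\in[-1,0]$. Using path integrals, they computed a boundary between convergent and chaotic behaviour. They also conjectured that some games are inherently unlearnable, whichever algorithm the players use.

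### Contribution

We allow arbitrary learning rules that observe, in every round, the expected payoff of each action against the opponent's current strategy. We first determine how many rounds are needed to get close to a Nash equilibrium (theorem 3.3):

| Correlation | Rounds |
|---|---|
| $\Gamma=-1$ (zero-sum) | $O(1)$ for any fixed accuracy |
| $-1<\Gamma<0$ | $\Theta(n)$, already for a small constant accuracy |
| $\Gamma=0$ (independent payoffs) | $n^{o(1)}$, even for an exact equilibrium |

The middle row proves the conjecture of [13], read as a statement about non-convergence. We make no claim about chaos. The last row shows that the linear bound fails for independent payoffs, although the dynamics of [13] is least stable there.

We then treat the perturbed equilibria at which MBL and Q-learning aim. Three scalar equations and one inequality decide whether these can be learned (theorem 3.1). The boundary of [13] is therefore a limit for all algorithms, and a proximal variant of MBL attains it. Close to zero-sum games, the critical mutation strength is asymptotically $2\sqrt2\,(1+\Gamma)^2/\sqrt n$.

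Section 2 fixes the setting and section 3 states the algorithm and the main results. Section 4 evaluates the criterion. All proofs are in appendix A.

### Related work

The calculation in [13] follows Opper and Diederich [19]. It was extended to many players in [20] and to a spin-glass game in [9]. These works concern one family of dynamics, and their methods are not rigorous.

Known impossibility results for general dynamics use specially constructed games, [17, 18]. The same is true of query and communication lower bounds for bimatrix games, e.g., [11, 14]. Our lower bound holds for almost every game of a fixed ensemble. For independent payoffs, Bárány, Vempala and Vetta [2] showed that equilibria of small support exist, and so can be found by searching the whole game. We use their correspondence between equilibria and facets of random polytopes, and their second moment approach. Our equilibria have a different shape, which allows them to be located after reading only $n^{1+o(1)}$ payoffs.

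Our algorithm is an instance of approximate message passing [5, 6], developed for correlated non-symmetric matrices in [16]. Its analysis uses the conditioning and convexity arguments of Bolthausen [6]. Lower bounds for algorithms that multiply by a random matrix appear in [8, 21], for estimation and eigenvector problems. We use Gordon's inequality [15] to locate optimisers in the manner of [22], and the nested union bound in appendix A.4 is modelled on the generalised random energy model [10].

## 2 Preliminaries

**Random two-player games.** Each player has $n$ actions. The payoff pairs $(R_1(i,j),R_2(i,j))$ are independent centred Gaussian pairs with unit variances and correlation $\Gamma\in[-1,0]$. We put $g=-\Gamma$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

We write $|\cdot|_1$ and $|\cdot|_2$ for the usual norms. Following [13], we rescale mixed strategies $x,y$ to $X=nx$ and $Y=ny$, and put
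$$\langle u,v\rangle=\tfrac1n\,u\cdot v,\qquad \|u\|^2=\langle u,u\rangle,\qquad A=R_1/\sqrt n,\qquad B=R_2^{T}/\sqrt n .$$
Strategies then lie in $\mathcal D=\{X\ge0:\langle \mathbf 1,X\rangle=1\}$, and the payoff vectors are $AY$ and $BX$. Note that $\|X\|\ge1$ on $\mathcal D$.

**Mutation and logit equilibria.** For $\mu,\tau\ge0$, let
$$h(u)=\mu(u-1-\log u)+\tau(u\log u-u+1),\qquad H(X)=\tfrac1n\sum_i h(X_i).$$
A *rest point* is a Nash equilibrium for the penalised payoffs $\langle X,AY\rangle-H(X)$ and $\langle Y,BX\rangle-H(Y)$. For $\mu=\tau=0$, these are the Nash equilibria of the game. For $\mu=0<\tau$, they are the logit equilibria studied in [13], where $\tau$ is written $\alpha/\beta$. For $\tau=0<\mu$, they are the equilibria of the replicator-mutator dynamics of [3, 4],
$$\dot x_i=x_i\big((R_1y)_i-x\cdot R_1y\big)+M\big(\tfrac1n-x_i\big),\qquad M=\mu/\sqrt n, \tag{RMD}$$
with the analogous equation for $y$. Indeed, both conditions say that $(AY)_i+\mu/X_i$ does not depend on $i$.

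**Approximate rest points.** A profile with finite penalties is an *$\varepsilon$-rest point* if
$$\langle X'-X,AY\rangle-H(X')+H(X)\le\varepsilon\,(\|X\|+\|X'\|)\quad\text{for all }X'\in\mathcal D, \tag{2.1}$$
and likewise for player 2. For $h=0$, this includes every $2\varepsilon/\sqrt n$-equilibrium of the unscaled game.

A profile has *residual at most $\varepsilon$* if both strategies become exact penalised best responses after vectors of norm at most $\varepsilon$ are added to $AY$ and $BX$. This implies (2.1). We use the weaker notion (2.1) in lower bounds and the stronger one in upper bounds.

**Learning rules.** In round $t$, a *learning rule* plays a profile $(X_t,Y_t)$ and observes $AY_t$ and $BX_t$. The profile may be any measurable function of earlier observations and of independent randomness. The players may pool their information and have unlimited computing power. This covers the map studied in [13] and the expected-update forms of the algorithms in [4], with any schedule of parameters. Playing the $n$ pure profiles $(i,i)$ reveals the whole game.

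**Cavity equations.** For $a>0$ and $\lambda\in\mathbb R$, define
$$f(z)=f_{a,\lambda}(z)=\operatorname*{argmax}_{u\ge0}\ \big\{(z-\lambda)u-\tfrac a2u^2-h(u)\big\}.$$
This function is non-decreasing and $1/a$-Lipschitz, and $f'=1/(a+h''(f))$ wherever $f>0$. Let $Z$ be standard normal, and evaluate $f$ and $f'$ at $\sqrt q\,Z$. We call $(a,q,\lambda)$ a *cavity solution* if
$$\mathbb E f=1,\qquad \mathbb E f^2=q,\qquad a=g\,\mathbb E f', \tag{2.2}$$
and we call it *stable* if
$$\mathbb E f'^2\le1. \tag{2.3}$$

*Remark.* For $\mu=0$, these are the fixed-point equations and the stability condition of Galla and Farmer. They are equations (9), (11) and (21) of the arXiv version of [20], with $p=2$ and $a=-\Gamma\chi$.

## 3 Mutation-bias learning and the limits of learning

For $\eta\in\mathbb R^n$, let
$$P_a(\eta)=\operatorname*{argmax}_{X\in\mathcal D}\big\{\langle\eta,X\rangle-\tfrac a2\|X\|^2-H(X)\big\}.$$

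> **Algorithm 1 (MBL-PU).** MBL with proximal update.
> 1. **Initialise:** Choose a cavity solution $(a,q,\lambda)$. Set $X=\mathbf 1$ and $Y=P_a(\omega)$, where $\omega$ has independent $N(0,q)$ entries.
> 2. In odd rounds, player 1 observes $AY$ and sets $X\leftarrow P_a(AY+aX)$.
> 3. In even rounds, player 2 observes $BX$ and sets $Y\leftarrow P_a(BX+aY)$.

**MBL with proximal update (MBL-PU).** The players take turns to choose a penalised best response, paying $\frac a2\|X'-X\|^2$ for moving. The rule is uncoupled. For $\tau=0<\mu$, the update solves
$$a(X_i'-X_i)=(AY)_i+\mu/X_i'-\text{const}.$$
Thus it follows the same mutation-biased payoff as the logistic choice variant of MBL in [4].

### Convergence of MBL-PU and its optimality

The following result is proved in appendices A.3 and A.5.

**Theorem 3.1.** *Let $-1<\Gamma<0$ and $\mu,\tau\ge0$.*

*(a) Suppose there is a stable cavity solution, and run MBL-PU with it. For every $\varepsilon>0$ there is $T$, independent of $n$, such that w.h.p. the profile after $T$ rounds has residual at most $\varepsilon$.*

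*(b) Suppose there is no stable cavity solution. Then there is $c>0$ such that for every learning rule, w.h.p.,*
$$|x_t-x|_1+|y_t-y|_1>c\qquad\text{for all }t\le cn\text{ and all $c$-rest points }(x,y).$$

*Remark.* The proof of (b) splits the game into a zero-sum game and an independent remainder, and reveals the zero-sum part to the players. The remainder then acts on the zero-sum game as a Gaussian field. Knowing part of the field reveals only part of the equilibrium, and that part determines how much of the field the next round can reveal. When (2.3) fails, this process stalls.

**Equilibria are diffuse.** The argument just sketched applies only to strategies spread over a positive fraction of the actions. The next result, proved in appendix A.4, shows that negative correlation leaves no other equilibria.

**Proposition 3.2.** *Let $-1<\Gamma<0$ and $\mu,\tau\ge0$. There is $\rho\ge1$ such that w.h.p. every $1$-rest point satisfies $\|X\|,\|Y\|\le\rho$.*

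In particular, in every Nash equilibrium each player uses at least $n/\rho^2$ actions. These games thus belong to the class without strict equilibria left open in [4].

**Nash equilibria.** Since $f'-af'^2=h''(f)f'^2$, where the right side is read as $0$ if $f=0$, every cavity solution satisfies $1-g\,\mathbb Ef'^2=\mathbb E[h''(f)f'^2]/\mathbb Ef'$. Stability is therefore equivalent to
$$\frac{\mathbb E[h''(f)f'^2]}{\mathbb Ef'}\ \ge\ 1+\Gamma. \tag{3.1}$$
For $h=0$ this fails whenever $\Gamma>-1$, which gives part (b) of the next theorem. Parts (a) and (c) are proved in appendix A.6.

**Theorem 3.3.** *Let $\mu=\tau=0$.*

*(a) Let $\Gamma=-1$. For every $\varepsilon>0$ there is $T$, independent of $n$, such that after $T$ rounds MBL-PU with $(a,q,\lambda)=(1/\sqrt2,\pi,0)$ is w.h.p. within $\ell_1$-distance $\varepsilon$ of a Nash equilibrium.*

*(b) Let $-1<\Gamma<0$. There is $c>0$ such that every learning rule w.h.p. stays at $\ell_1$-distance more than $c$ from every Nash equilibrium during the first $cn$ rounds.*

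*(c) Let $\Gamma=0$. For every $\varepsilon>0$ there is a learning rule that w.h.p. plays an exact Nash equilibrium within $n^{\varepsilon}$ rounds.*

The rule in (c) is coupled, and we do not bound its computation. It explores with pure profiles only, so it reads at most $2n^{1+\varepsilon}$ payoffs. In the worst case, an exact equilibrium requires reading all $n^2$ payoff pairs [11].

## 4 Explicit regimes

The following result, proved in appendix A.7, evaluates the criterion in the extreme regimes.

**Proposition 4.1.**

*(a) Fix $-1<\Gamma<0$. A stable cavity solution exists if $\mu+\tau$ is large enough, and none exists if $\mu+\tau$ is small enough.*

*(b) Let $\tau=0$ and $\Gamma\downarrow-1$ with $\mu/(1+\Gamma)^2\to K\in(0,\infty)$. Then a stable solution eventually exists if $K>2\sqrt2$, and eventually none exists if $K<2\sqrt2$.*

*(c) Let $\mu=0$, $\tau\to0$ and $\Gamma\downarrow-1$ with $\tau\log(1/\tau)/(1+\Gamma)\to K\in(0,\infty)$. Then the same holds with threshold $\pi/\sqrt2$.*

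**Accuracy cannot be traded for speed indefinitely.** Bauer et al. [4] observe that weaker mutation gives a better equilibrium at the cost of slower convergence, and suggest reducing mutation over time. In large games with $-1<\Gamma<0$, this trade-off is discontinuous. When the criterion fails, the number of rounds jumps from bounded to linear in $n$, and no schedule avoids the jump.

**Mutation and exploration.** Close to zero-sum games, the mutation needed is quadratic in $1+\Gamma$. The exploration needed is linear in $1+\Gamma$, up to a logarithm.

## 5 Discussion

In large competitive games that are not exactly zero-sum, the failure to learn a Nash equilibrium quickly is caused by a lack of information. No change of algorithm repairs it. For perturbed equilibria, conditions (2.2) and (2.3) tell us in advance whether a search for better parameters can succeed.

The results have some limits. The lower bound counts rounds, so it does not describe a flow that is followed for more than $cn$ small steps. The upper bound concerns MBL-PU, and we do not claim that (RMD) itself converges throughout the stable region. Theorem 3.1(a) gives a small residual, but does not locate an exact rest point nearby. We also have not shown that, for fixed $\Gamma$, the stable values of $\mu$ or of $\tau$ form a half-line. Positive correlations and games with more players remain open.

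## A Proofs

### A.1 Gaussian inequalities

We use the following standard results, see [7, 15, 22].

**Theorem A.1.**

*(G1) An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2L^2}$. A standard Gaussian $m\times m'$ matrix has expected operator norm at most $\sqrt m+\sqrt{m'}$.*

*(G2) Let a matrix $G$, vectors $\gamma,\gamma'$ and a scalar $\gamma_0$ have independent standard Gaussian entries. For $u,v$ in bounded sets and a bounded function $\psi$, put*
$$\Theta=u\cdot Gv+\gamma_0|u|_2|v|_2+\psi(u,v),\qquad \tilde\Theta=|v|_2\,u\cdot\gamma+|u|_2\,v\cdot\gamma'+\psi(u,v).$$
*Then $\mathbb E\inf_u\sup_v\Theta\ge\mathbb E\inf_u\sup_v\tilde\Theta$ and $\mathbb E\sup_{u,v}\Theta\le\mathbb E\sup_{u,v}\tilde\Theta$.*

*(G3) For Lipschitz $\phi$, $\ \mathbb E[\phi(Z)^2\log(\phi(Z)^2/\mathbb E\phi(Z)^2)]\le2\,\mathbb E\phi'(Z)^2$.*

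When $\psi$ involves the unbounded function $H$, we apply (G2) on sublevel sets of $H$ and pass to the limit.

### A.2 The response function

For $a,s>0$, there is a unique $\lambda$ for which $X[a,s]:=f_{a,\lambda}(sZ)$ has mean one. This variable maximises
$$\mathbb E[sZX-\tfrac a2X^2-h(X)] \tag{A.1}$$
among non-negative variables of mean one. For random variables, $\|\cdot\|$ denotes the $L^2$-norm. Given $\rho'\ge2$, let $X^\flat[a,s]$ be the maximiser under the additional constraint $\|X\|\le\rho'$. By strong concavity, both maximisers are $L^2$-continuous in $(a,s)$.

**Lemma A.2.**

*(i) If $s\le s'$ and $a/s\ge a'/s'$, then $\|X[a,s]\|\le\|X[a',s']\|$. The inequality is strict if $a/s>a'/s'$.*

*(ii) If $s\ge1$ and $a,\mu,\tau$ are bounded above, both maximisers satisfy $\mathbb E[ZX]\ge b_0$ for a constant $b_0>0$.*

*(iii) Let the empirical law of $\eta\in\mathbb R^n$ converge to $N(0,s^2)$, together with its second moment. Then $\|P_a(\eta)-f(\eta)\|\to0$, where $f$ defines $X[a,s]$. The same holds for the maximisers constrained by $\|X\|\le\rho'$.*

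*Proof.* (i) Write $X,X'$ for the two variables. For $u>0$, we have $X>u$ exactly when $Z>\zeta(u):=(au+h'(u)+\lambda)/s$. Define $\zeta'$ likewise. The function $\zeta-\zeta'$ is non-decreasing, and strictly increasing if $a/s>a'/s'$. Hence $\Pr(X>u)-\Pr(X'>u)$ changes sign at most once, from positive to negative. Its integral is zero, so its integral against $2u$ is non-positive, and negative in the strict case.

(ii) At the maximiser, (A.1) is at most $s\,\mathbb E[ZX]-a/2$. At $1+u\operatorname{sign}Z$, it equals $su\sqrt{2/\pi}-a/2-O(u^2)$. Choose $u$ small.

(iii) We have $P_a(\eta)=f_{a,\lambda_n}(\eta)$, where $\lambda_n$ solves a monotone equation whose limit is strictly monotone. Hence $\lambda_n\to\lambda$. A Lagrange multiplier for the norm constraint replaces $a$ by the least $a'\ge a$ for which the constraint holds. This value converges as well, because $\|P_{a'}(\eta)\|$ is non-increasing in $a'$ and its limit is strictly decreasing by (i). ∎

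**Lemma A.3.** *Let $0<g<1$. Suppose $X_1=X[a_1,\sigma_2]$ and $X_2=X[a_2,\sigma_1]$, where $\sigma_k=\|X_k\|$. Put $b_k=\mathbb E[ZX_k]$, and suppose $a_1\sigma_1=gb_2$ and $a_2\sigma_2=gb_1$. Then $\sigma_1=\sigma_2$ and $a_1=a_2$, and $(a_1,\sigma_1^2)$ belongs to a cavity solution.*

*Proof.* Let $H_k=\mathbb Eh(X_k)$. Optimality of $X_1$ and the Cauchy–Schwarz inequality give
$$\sigma_2(b_1-b_2)-H_1+H_2\ \ge\ a_1\mathbb E[X_1(X_1-X_2)]\ \ge\ gb_2(\sigma_1-\sigma_2).$$
Adding the inequality with the indices exchanged gives $(1-g)(\sigma_1-\sigma_2)(b_1-b_2)\le0$.

If $\sigma_1>\sigma_2$, then $b_1\le b_2$, so $a_1/\sigma_2\ge a_2/\sigma_1$. Lemma A.2(i) then gives $\sigma_1\le\sigma_2$, a contradiction. By symmetry $\sigma_1=\sigma_2$, and the strict part of lemma A.2(i) gives $a_1=a_2$. Finally, $b_1=\sigma_1\mathbb Ef'$ by Gaussian integration by parts, which yields (2.2). ∎

### A.3 Convergence of MBL-PU

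Fix $0<g\le1$ and a cavity solution. For $c\in[0,q]$, let $F(c)=\mathbb Ef(\eta)f(\eta')$, where $\eta,\eta'$ are jointly Gaussian and centred, with variances $q$ and covariance $c$. The Hermite expansion of $f$ shows that $F$ is a power series with non-negative coefficients, and that
$$F(0)=1,\qquad F(q)=q,\qquad F'(q)=\mathbb Ef'^2 .$$

The lower bound will need a version of MBL-PU with external fields. Let $\beta\in\{g,1\}$. In this subsection, let the pairs $(A_{ij},B_{ji})$ have variances $\beta/n$ and covariance $-g/n$. Let $J$ act as $A$ on vectors of player 2 and as $B$ on vectors of player 1. Give each player an independent field $\xi$ with independent $N(0,(1-\beta)q)$ entries, and put
$$V_{-1}=\mathbf 1,\qquad V_0=P_a(\omega),\qquad V_{t+1}=P_a(JV_t+aV_{t-1}+\xi). \tag{A.2}$$
Odd indices belong to player 1, and $\xi$ is the field of the updating player. For $\beta=1$, this is MBL-PU.

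Let $V'$ be a second run with the same matrices and an independent $\omega'$. Its fields $\xi'$ are jointly Gaussian with $\xi$, with entrywise covariance $(1-\beta)c$.

**Lemma A.4.** *For fixed $t\ge0$, in probability, $\|V_t\|^2\to q$, $\langle V_t,V_{t+2}\rangle\to c_t$ and $\langle V_t,V_t'\rangle\to d_t$. Here $c_0=d_0=1$ and*
$$c_{t+1}=F(\beta c_t+(1-\beta)q),\qquad d_{t+1}=F(\beta d_t+(1-\beta)c).$$
*If $\beta\,\mathbb Ef'^2\le1$, then $c_t\to q$.*

*Proof.* Process the vectors in the order $V_0,V_0',V_1,V_1',\dots$. Orthonormalise them within each player's space to get $u_1,u_2,\dots$, taking an arbitrary new direction whenever a vector is linearly dependent on earlier ones. Below, $u_m$ belongs to one player and $u_l$ to the other, and $o(1)$ denotes a term whose norm tends to zero in probability.

By rotation invariance, the numbers $\langle u_l,Ju_m\rangle$ and $\langle u_m,Ju_l\rangle$ form independent Gaussian pairs of correlation $-g/\beta$. When $u_m$ is processed, the second number is known for $l<m$. Gaussian conditioning gives independent standard Gaussian vectors $\gamma_m$, each independent of the past, such that
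$$Ju_m=\sqrt\beta\,\gamma_m-\frac g\beta\sum_{l<m}\langle Ju_l,u_m\rangle u_l-\sqrt\beta\Big(1-\sqrt{1-g^2/\beta^2}\Big)\sum_{l<m}\langle\gamma_m,u_l\rangle u_l .$$
The last sum is $o(1)$. Moreover, $\langle Ju_l,u_m\rangle=\sqrt\beta\langle\gamma_l,u_m\rangle$ for $l<m$, since $u_m$ is orthogonal to the earlier vectors of its player. For $l>m$, we have $\langle\gamma_l,u_m\rangle=o(1)$.

Put $Uv=\sqrt\beta\sum_m\langle v,u_m\rangle\gamma_m$. It follows that
$$JV_t=UV_t-\frac g{\sqrt\beta}\sum_l\langle\gamma_l,V_t\rangle u_l+o(1), \tag{A.3}$$
where $l$ runs over the other player's vectors processed before $V_t$.

We show by induction that $V_{t+1}=f(UV_t+\xi)+o(1)$ and $\|V_{t+1}\|^2\to q$. The coefficients in $UV_t$ are random. This does no harm, because the law of large numbers holds uniformly over bounded coefficient vectors of fixed dimension.

We have $V_0=f(\omega)+o(1)$ by lemma A.2(iii). For $t=0$, the sum in (A.3) is empty, and the constant vector $aV_{-1}$ does not affect $P_a$. For $t\ge1$, the induction hypothesis and Gaussian integration by parts give
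$$\langle\gamma_l,V_t\rangle=\sqrt\beta\,\langle V_{t-1},u_l\rangle\,\mathbb Ef'+o(1).$$
Since $a=g\,\mathbb Ef'$, (A.3) becomes $JV_t+aV_{t-1}=UV_t+o(1)$. In both cases $UV_t+\xi$ has limiting empirical law $N(0,q)$, and lemma A.2(iii) completes the induction.

The same argument applies to $V'$. Two arguments of $f$ belonging to the same player have a jointly Gaussian limiting law. The covariance is $\beta$ times the inner product of the preceding iterates, plus the covariance of the fields. This gives both recursions. The initial values follow from the independence of $\omega$ and $\omega'$ from the other Gaussian vectors.

Finally, $u\mapsto F(\beta u+(1-\beta)q)$ is increasing and convex, fixes $q$, and has slope at most $1$ there. It therefore lies on or above the diagonal. A second fixed point would make it the identity, by analyticity, which contradicts $F\ge1$. Hence $c_t\uparrow q$. ∎

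*Proof of theorem 3.1(a).* By (A.2), $V_{t+1}$ is an exact penalised best response to $JV_t+\xi-a(V_{t+1}-V_{t-1})$. W.h.p. $J$ has operator norm at most $3$. In the game with fields, the pair $(V_t,V_{t+1})$ then has residual at most
$$(a+3)\big(\|V_{t+1}-V_{t-1}\|+\|V_t-V_{t-2}\|\big). \tag{A.4}$$
Take $\beta=1$. By lemma A.4 and (2.3), the limit of (A.4) as $n\to\infty$ tends to zero as $t\to\infty$. ∎

### A.4 Equilibria are diffuse

We prove proposition 3.2 in unscaled variables. Suppose that a $1$-rest point $(x,y)$ violates the bound. Put
$$m=\big\lfloor1/\max(|x|_2^2,|y|_2^2)\big\rfloor,\qquad r=m^{-1/2},\qquad \ell=\sqrt{2\log(n/m)}.$$
Then $1\le m\le n/\rho^2$, and the larger of the two norms lies in $[r/\sqrt2,r]$.

In this subsection, $o(\cdot)$ refers to $\rho\to\infty$, uniformly in $m\le n/\rho^2$, with all other constants fixed. Events that fail with probability $O(me^{-\kappa m\ell^2})$, for fixed $\kappa>0$, hold w.h.p. simultaneously for all such $m$. For vectors or matrices $v,v'$, write
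$$N(v,v')^2=|v|_2^2-2g\,v\cdot v'+|v'|_2^2 .$$
Let $W_C=\{v\ge0:|v|_1\le C,\ |v|_2\le Cr\}$.

**Lemma A.5.** *For fixed $C$, the following hold w.h.p., as do their analogues with the players exchanged.*

*(i) For every $y\in W_1$ there is a probability vector $w$ with $|w|_2\le r$ and $w\cdot R_1y\ge\ell|y|_2-o(r\ell)$.*

*(ii) For all $b,v,v'\in W_C$,*
$$b\cdot(R_1v+R_2v')\le\ell|b|_1N(v,v')+\ell|b|_2(|v|_1+|v'|_1)+o(r\ell).$$

*(iii) If $|I|+|J|\le Cm$, and $P,Q$ are supported on $I\times J$ and have rank at most $C$, then*
$$P\cdot R_1+Q\cdot R_2\le N(P,Q)\big(\ell\sqrt{|I|+|J|}+o(\ell\sqrt m)\big).$$

*Proof.* For $v\ge0$ and a standard Gaussian vector $\gamma$,
$$v\cdot\gamma\le\ell|v|_1+|v|_2\,|(\gamma-\ell)_+|_2,\qquad \mathbb E|(\gamma-\ell)_+|_2^2\le ne^{-\ell^2/2}=m. \tag{A.5}$$

(i) Apply (G2) to $\inf_y\sup_w\{w\cdot R_1y-\ell|y|_2\}$, with $|w|_2\le r/\sqrt\ell$. In the comparison process, choose $w$ uniform on the $\lceil m\ell\rceil$ largest entries of $\gamma'$. These entries are at least $(1-o(1))\ell$, up to an error of mean $o(\ell)$. With (A.5), the expectation is therefore at least $-o(r\ell)$. The quantity is $r^2$-Lipschitz in $R_1$, so (G1) gives the required probability.

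(ii) Write $R_1v+R_2v'=Gu$, where $G$ is a standard Gaussian $n\times2n$ matrix, $u$ is linear in $(v,v')$, and $|u|_2=N(v,v')$. Then $u\cdot\gamma'=v\cdot\gamma^1+v'\cdot\gamma^2$ for two correlated standard Gaussian vectors. By (G2) and (A.5), the supremum of the left side minus the two main terms has mean at most $O(r)$. It is $O(r^2)$-Lipschitz, so (G1) applies again.

(iii) Fix $I,J$. The supremum of the left side over $N(P,Q)=1$ is $1$-Lipschitz in the underlying standard Gaussians. Its mean is $O(\sqrt m)$, by the operator norm bound in (G1) and the inequality $N(P,Q)^2\ge(1-g)(|P|_2^2+|Q|_2^2)$. The number of pairs with $|I|+|J|=d$ is at most $(2en/d)^d\le\exp(d\ell^2/2+2m)$. Now use (G1) and a union bound. ∎

Let $0\le p\le Cx$, and take $w$ from (i). The deviation $x'=x+(|p|_1w-p)/2C$ satisfies $x'\ge x/2$ and $|x'|_2\le2r$. Hence
$$H(X')-H(X)\le\mu\log2+\tau\log\|X'\|^2=O(r\sqrt n).$$
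By (2.1), $(x'-x)\cdot R_1y\le O(r)$. Therefore
$$p\cdot R_1y\ \ge\ \ell|p|_1|y|_2-o(r\ell)\qquad\text{for all }0\le p\le Cx, \tag{A.6}$$
and likewise for player 2. We derive a contradiction in three steps.

*Step 1: both norms are at least $\delta r$, where $\delta=g^2/8$.* Suppose $|x|_2<\delta r$, so that $|y|_2\ge r/\sqrt2$. By (A.6) for both players, $x\cdot(R_1+gR_2)y\ge\ell|y|_2-o(r\ell)$. By (ii), the same quantity is at most $\ell\sqrt{1-g^2}\,|y|_2+2\delta r\ell+o(r\ell)$. These bounds conflict, since $1-\sqrt{1-g^2}\ge g^2/2$.

*Step 2: large coordinates carry little probability.* Put $s_i=\sqrt m\,x_i/|x|_2$ and $t_j=\sqrt m\,y_j/|y|_2$. Then $\sum s_i^2=m$ and $m\le\sum s_i\le m/\delta$, and the same holds for $t$.

Fix a small $\eta>0$, and let $\psi(u)=\min(u,1/u)$. The sum of $\psi$ along a geometric progression of ratio $2$ is at most $4$. So one of the values $\theta=\eta^22^{-d}$, with $1\le d\le\lceil8/\eta\rceil$, satisfies
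$$\sum_ix_i\psi(s_i/\theta)+\sum_jy_j\psi(t_j/\theta)\le\eta. \tag{A.7}$$
Put $\alpha_i=\min(s_i/\theta,1)$ and $\beta_j=\min(t_j/\theta,1)$, and ignore actions of probability zero. Define
$$\Lambda=\frac1{\sqrt m}\sum_{i,j}\big(\alpha_it_jR_1(i,j)+s_i\beta_jR_2(i,j)\big),\qquad N_{ij}^2=\frac{\alpha_i^2t_j^2-2g\alpha_it_js_i\beta_j+s_i^2\beta_j^2}m .$$
Applying (A.6) to $\alpha/m$ and $\beta/m$ gives
$$\Lambda\ge\ell(|\alpha|_1+|\beta|_1)-o(m\ell). \tag{A.8}$$
We claim that, for large $\rho$,
$$\Lambda\le\frac\ell2\Big(\sum_{i,j}\frac{N_{ij}^2}{\min(\alpha_i,\beta_j)}+|\alpha|_1+|\beta|_1\Big)+\eta m\ell. \tag{A.9}$$

To see this, take $\theta'<\theta$. Call row $i$ *light* if $s_i<\theta'$, and similarly for columns. On light rows $\alpha_i=s_i/\theta$. Apply (ii) with $b$ the light part of $s/m$, $v=t/(\theta m)$ and $v'=\beta/m$. Since $|b|_2\le r\sqrt{\theta'/\delta}$, the light rows contribute to $\Lambda$ at most
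$$\ell\sum_{i\text{ light}}\Big(\sum_jN_{ij}^2\Big)^{1/2}+\frac{2\sqrt{\theta'}}{\delta^{3/2}\theta}\,m\ell+o(m\ell).$$
Each square root is at most $\frac12(\alpha_i+\sum_jN_{ij}^2/\alpha_i)$. The light columns, restricted to the remaining rows, are bounded in the same way.

The remaining block has at most $2m/(\delta\theta')$ rows and columns in total. On it, round $\alpha,\beta$ up to multiples $\tilde\alpha,\tilde\beta$ of $1/D$. For $1\le d\le D$, let $I_d=\{\tilde\alpha_i\ge d/D\}$ and $J_d=\{\tilde\beta_j\ge d/D\}$. On $I_d\times J_d$, put
$$(P^d_{ij},Q^d_{ij})=\frac{(\alpha_it_j,\ s_i\beta_j)}{\sqrt m\,\min(\tilde\alpha_i,\tilde\beta_j)}.$$
Rows with equal $\tilde\alpha_i$ are proportional, so both matrices have rank at most $D$. The block contributes $\frac1D\sum_d(P^d\cdot R_1+Q^d\cdot R_2)$. By (iii), this is at most
$$\frac\ell{2D}\sum_d\big(N(P^d,Q^d)^2+|I_d|+|J_d|\big)+o(m\ell)=\frac\ell2\Big(\sum\frac{N_{ij}^2}{\min(\tilde\alpha_i,\tilde\beta_j)}+\sum\tilde\alpha_i+\sum\tilde\beta_j\Big)+o(m\ell),$$
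with sums over the block. Choosing $\theta'$ small, then $D$ large, and then $\rho$ large proves (A.9).

Now $|\alpha|_1+|\beta|_1=\frac1m\sum_{i,j}(\alpha_it_j^2+\beta_js_i^2)$. So (A.8) and (A.9) give $\sum_{i,j}e_{ij}\ge-3\eta m^2$, where
$$e_{ij}=\frac{mN_{ij}^2}{\min(\alpha_i,\beta_j)}-\alpha_it_j^2-\beta_js_i^2 .$$
If $s_i\ge t_j$, then $t_j(\alpha_i/\beta_j-1)\le\min(s_i,\theta)$, and hence
$$e_{ij}=\alpha_it_j\big[t_j(\alpha_i/\beta_j-1)-2gs_i\big]\le s_it_j\big[\psi(s_i/\theta)-2g\alpha_i\big].$$
By symmetry, in all cases
$$e_{ij}\le s_it_j\big[\psi(s_i/\theta)+\psi(t_j/\theta)-g\mathbf 1_{s_i\ge\theta}-g\mathbf 1_{t_j\ge\theta}\big].$$
Let $x^+,y^+$ be the restrictions of $x,y$ to $\{s_i\ge\theta\}$ and $\{t_j\ge\theta\}$. We have $s_it_j=|s|_1|t|_1x_iy_j$ with $|s|_1|t|_1\ge m^2$. Summing and using (A.7) gives
$$|x^+|_1+|y^+|_1\le4\eta/g .$$

*Step 3: contradiction.* Put $x^-=x-x^+$ and $y^-=y-y^+$. Their Euclidean norms are at most $r\sqrt{\theta/\delta}=O(\eta r)$. In this step, the implied constants depend only on $g$.

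By (ii), both $x^-\cdot R_2y^-$ and $x^+\cdot R_1y^+$ are at most $O(\eta r\ell)$. By (A.6),
$$x\cdot R_2y^-\ge\ell|x|_2-O(\eta r\ell),\qquad x^+\cdot R_1y\ge-o(r\ell).$$
Hence $x^+\cdot(gR_1+R_2)y^-\ge\ell|x|_2-O(\eta r\ell)$. But (ii), with the players exchanged and $b=y^-$, bounds this quantity by $\ell\sqrt{1-g^2}\,|x|_2+O(\eta r\ell)$. Since $|x|_2\ge\delta r$, this is impossible for small $\eta$. This proves proposition 3.2. ∎

### A.5 The lower bound

Let $S,G_1,G_2$ have independent $N(0,1/n)$ entries, and realise the game as
$$A=\sqrt g\,S+\sqrt{1-g}\,G_1,\qquad B=-\sqrt g\,S^T+\sqrt{1-g}\,G_2 .$$
We index the players by $k$ and write $\bar k$ for the opponent. Fix $\rho\ge1$, and put $\mathcal K=\{X\in\mathcal D:\|X\|\le\rho+1,\ H(X)<\infty\}$. For fields $\xi=(\xi_1,\xi_2)$, define
$$\Pi(X,Y)=\sqrt g\langle X,SY\rangle+\langle\xi_1,X\rangle-\langle\xi_2,Y\rangle-H(X)+H(Y),$$
$$\operatorname{gap}_\xi(X,Y)=\sup_{X'\in\mathcal K}\Pi(X',Y)-\inf_{Y'\in\mathcal K}\Pi(X,Y').$$
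The gap is a convex function on $\mathcal K^2$. We first show that this zero-sum game has an essentially unique approximate solution.

**Lemma A.6.** *Let $0<g\le1$ and $q_1,q_2\in[1,\rho^2]$. Let the fields be independent of each other and of $S$, and let $\xi_k$ have independent $N(0,(1-g)q_{\bar k})$ entries. There are $p_1,p_2$ with the following properties.*

*(i) For every $\delta>0$ there is $\kappa>0$ such that, for large $n$, the following holds with probability at least $1-e^{-\kappa n}$. All profiles in $\mathcal K^2$ with gap at most $\kappa$ have norms within $\delta$ of $\sqrt{p_1}$ and $\sqrt{p_2}$. Any two of them differ by at most $\delta$ in each component.*

*(ii) If $g<1$ and $(p_1,p_2)=(q_1,q_2)$, then $q_1=q_2$, and this value belongs to a cavity solution.*

*Proof.* Given $p_k\in[1,(\rho+1)^2]$ and $b_k\in[b_0,\rho+1]$, put
$$s_k^2=gp_{\bar k}+(1-g)q_{\bar k},\qquad a_k=gb_{\bar k}/s_{\bar k},\qquad X_k=X^\flat[a_k,s_k],$$
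with $\rho'=\rho+1$. By lemma A.2(ii), the continuous map $(p_k,b_k)_k\mapsto(\|X_k\|^2,\mathbb E[ZX_k])_k$ preserves this box. Take a fixed point, by Brouwer's theorem. If $p=q$, the norm constraints are inactive and lemma A.3 gives (ii).

For (i), let $\tilde\Pi$ be $\Pi$ with $\langle X,SY\rangle$ replaced by $\|Y\|\langle\gamma_1,X\rangle-\|X\|\langle\gamma_2,Y\rangle$, for independent standard Gaussian vectors $\gamma_k$. Put $\eta_k=\sqrt{gp_{\bar k}}\,\gamma_k+\xi_k$. Let $X^*$ maximise $\langle\eta_1,X\rangle-\frac{a_1}2\|X\|^2-H(X)$ on $\mathcal K$, and define $Y^*$ likewise. Lemma A.2(iii) gives, in probability,
$$\|Y^*\|^2\to p_2,\qquad \sqrt g\,\langle\gamma_2,Y^*\rangle\to a_1\sqrt{p_1},$$
and the same with the players exchanged. Uniformly in $X\in\mathcal K$, with errors tending to zero in $L^1$, we get
$$\begin{aligned}\tilde\Pi(X,Y^*)-\tilde\Pi(X^*,Y^*)&=\langle\eta_1,X-X^*\rangle-H(X)+H(X^*)-a_1\|X^*\|(\|X\|-\|X^*\|)+o(1)\\&\le-a_1\big(\|X\|\|X^*\|-\langle X,X^*\rangle\big)+o(1)\\&\le-\tfrac{a_1}2\big(1/\|X\|-1/\sqrt{p_1}\big)^2+o(1).\end{aligned}$$
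The first inequality is the optimality condition for $X^*$. The second follows by pairing $X/\|X\|-X^*/\|X^*\|$ with $\mathbf 1$. In the same way, $\tilde\Pi(X^*,Y)\ge\tilde\Pi(X^*,Y^*)-o(1)$.

Let $\mathcal B$ consist of the $X\in\mathcal K$ with $\big|\|X\|-\sqrt{p_1}\big|>\delta'$. The infimum of the gap on $\mathcal B\times\mathcal K$ is
$$\inf_Y\sup_X\Pi-\sup_{X\in\mathcal B}\inf_Y\Pi .$$
Apply (G2) to $\Pi$ and to $-\Pi$, conditionally on $\xi$. The mean of this quantity is at least that of its analogue for $\tilde\Pi$, minus $o(1)$. By the estimates above, it is bounded below by a positive constant. The quantity is $O(n^{-1/2})$-Lipschitz in the underlying standard Gaussians, so (G1) proves the statement about $\|X\|$. The statement about $\|Y\|$ is symmetric.

If two profiles have gap at most $\kappa$, so does their midpoint. The parallelogram law then bounds the squared distance of their components by $16(\rho+1)\delta'$. Choose $\delta'$ small. ∎

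In the next lemma, a rule may query arbitrary vectors of $\mathbb R^n$ in place of strategies.

**Lemma A.7.** *Let $0<g<1$, and suppose there is no stable cavity solution. There are $\varepsilon>0$ and events $\mathcal G_n$, determined by $(S,G_1,G_2)$ and holding w.h.p., with the following property. For large $n$ and every rule with $T\le\varepsilon n$ rounds, the probability is at most $e^{-\varepsilon n}$ that $\mathcal G_n$ holds and there is an $\varepsilon$-rest point $(X,Y)$ such that*

- *$\|X\|,\|Y\|\le\rho$, and*
- *$X$ and $Y$ lie within $\varepsilon$ of the spans of $(X_t)_{t\le T}$ and $(Y_t)_{t\le T}$, respectively.*

*Proof.* By compactness of $[1,\rho^2]^2$, it suffices to fix $(q_1,q_2)$ and find $\varepsilon$ for rest points whose norms are within $\varepsilon$ of $\sqrt{q_1}$ and $\sqrt{q_2}$. We include in $\mathcal G_n$ the event that $S,G_1,G_2$ have operator norm at most $3$.

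*Reduction to a fixed Gaussian field.* Orthonormalise the queries of player $k$ to $u_{k,1},\dots,u_{k,T}$, adding new directions where needed, and put $\gamma_{k,t}=G_ku_{\bar k,t}$. Let $\mathcal F_t$ be generated by $S$, the rule's randomness and the $\gamma_{k,s}$ with $s\le t$. Then $u_{k,t}$ is $\mathcal F_{t-1}$-measurable. So $\gamma_{1,t},\gamma_{2,t}$ are independent standard Gaussian vectors, independent of $\mathcal F_{t-1}$.

Let $\alpha=(\alpha_1,\alpha_2)$ range over $\varepsilon$-nets of the Euclidean spheres of radii $\sqrt{q_1}$ and $\sqrt{q_2}$ in $\mathbb R^T$. There are at most $(3\rho/\varepsilon)^{2\varepsilon n}$ choices. For fixed $\alpha$, the fields
$$\xi_k=\sqrt{1-g}\,\sum_t\alpha_{\bar k,t}\,\gamma_{k,t}$$
have the law assumed in lemma A.6.

Write $(z_1,z_2)$ for a rest point as in the statement. For some $\alpha$, it satisfies
$$\Big\|z_k-\sum_t\alpha_{k,t}u_{k,t}\Big\|\le4\varepsilon\qquad(k=1,2). \tag{A.10}$$
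Then $\|\sqrt{1-g}\,G_kz_{\bar k}-\xi_k\|\le12\varepsilon$, so $\operatorname{gap}_\xi(z)=O(\rho\varepsilon)$ by (2.1).

It now suffices to bound the probability of this event, for fixed $\alpha$, by $e^{-\kappa'n}$, with $\kappa'>0$ independent of $\alpha$ and of small $\varepsilon$. The union bound over $\alpha$ then succeeds for small $\varepsilon$. If $(p_1,p_2)\ne(q_1,q_2)$, lemma A.6(i) gives such a bound. So assume $p_k=q_k=q$, where $q$ belongs to a cavity solution. This solution is unstable, so there is $c<q$ with $F(c)<c$. Put
$$\delta=\tfrac15\big(\sqrt c-\sqrt{F(c)}\big).$$

*A Lipschitz approximation of $z$.* Take $\kappa$ from lemma A.6(i). Run (A.2) with $\beta=g$, the matrices $\sqrt gS$ and $-\sqrt gS^T$, the fields $\xi$, and an independent $\omega$. Since $f'\le1/a$, we have $g\,\mathbb Ef'^2\le g\,\mathbb Ef'/a=1$.

By lemma A.4 and (A.4), there is a depth $D$ at which the pair $\Phi=(\Phi_1,\Phi_2)$ of the last two iterates has limiting residual bound less than $\kappa/(8(\rho+1))$. Its norms tend to $\sqrt q\le\rho$.

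Given $S$ of norm at most $3$, every iterate up to this depth is $O(n^{-1/2})$-Lipschitz in the standard Gaussians generating $(\xi,\omega)$. The constant does not depend on $\alpha$ or $\varepsilon$. Hence the norms of iterates and of their differences concentrate exponentially about their conditional means given $S$. These means converge in probability to the limits in lemma A.4. We include in $\mathcal G_n$ the event, depending only on $S$, that they are close to those limits.

Outside an exponentially unlikely event, $\Phi$ therefore lies in $\mathcal K^2$ and has gap at most $\kappa$. For small $\varepsilon$, lemma A.6(i) gives
$$\|z_k-\Phi_k\|\le\delta. \tag{A.11}$$

*The barrier.* Let $t$ be the first time at which $\sum_{s\le t}\alpha_{k,s}^2>c$ for some $k$, and fix such a $k$. Both are determined by $\alpha$. Let $Q$ be the orthogonal projection onto the span of $u_{k,1},\dots,u_{k,t}$. It is $\mathcal F_{t-1}$-measurable, and (A.10) gives
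$$\|Qz_k\|\ge\sqrt c-4\varepsilon. \tag{A.12}$$

Let $\bar\Phi=\mathbb E[\Phi_k\mid\mathcal F_{t-1}]$. The part of each field that is known at time $t-1$ has entrywise variance at most $(1-g)c$. By Jensen's inequality, $\mathbb E[\|\bar\Phi\|^2\mid S]$ can only increase if both variances are raised to exactly $(1-g)c$. It then equals $\mathbb E[\langle\Phi_k,\Phi_k'\rangle\mid S]$ for the two runs of lemma A.4.

Since $d_0=F(0)$ and $F(c)<c$, induction gives $d_j\le F(c)$ for all $j$. Thus, on $\mathcal G_n$, the conditional mean of $\|\bar\Phi\|$ is at most $\sqrt{F(c)}+\delta$. This norm is also $O(n^{-1/2})$-Lipschitz. Outside an exponentially unlikely event,
$$\|\bar\Phi\|\le\sqrt{F(c)}+2\delta .$$

Given $\mathcal F_{t-1}$, each $\langle u_{k,s},\Phi_k\rangle$ with $s\le t$ has variance $O(1/n)$, by (G1). So $\|Q(\Phi_k-\bar\Phi)\|$ has conditional mean $O(\sqrt\varepsilon)$. For small $\varepsilon$, (G1) shows that it is at most $\delta$ outside an exponentially unlikely event.

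With (A.11), we get $\|Qz_k\|\le\sqrt{F(c)}+4\delta=\sqrt c-\delta$. This contradicts (A.12) when $\varepsilon<\delta/4$. All exponential rates used are independent of $\alpha$ and of small $\varepsilon$, as required. ∎

*Proof of theorem 3.1(b).* Take $\rho$ from proposition 3.2 and $\varepsilon$ from lemma A.7. Let $c$ be small, and put $L=c^{-1/2}$.

Suppose a $c$-rest point with norms at most $\rho$ has $|x-x_t|_1\le c$. Then $\|\min(X,L)-\min(X_t,L)\|^2\le Lc=\sqrt c$. The remainder $(X-L)_+$ has at most $\sqrt c\,n$ non-zero entries and norm at most $\rho$. Such vectors have a $c^{1/4}$-net $\mathcal W$ with
$$|\mathcal W|\le\binom n{\lceil\sqrt c\,n\rceil}(3\rho c^{-1/4})^{\lceil\sqrt c\,n\rceil}\le e^{\varepsilon n/4}.$$
So $X$ is within $2c^{1/4}\le\varepsilon$ of $\min(X_t,L)+w_1$ for some $w_1\in\mathcal W$. The same holds for $Y$, with some $w_2\in\mathcal W$.

For each $t\le cn$ and each pair $(w_1,w_2)$, apply lemma A.7 to the rule that follows the given one for $t$ rounds and then queries these two vectors. On $\mathcal G_n$, the total probability is at most $ne^{\varepsilon n/2}e^{-\varepsilon n}$, which tends to zero. ∎

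### A.6 The two endpoints

For $g=1$ and $h=0$, put $\Delta=\lambda/\sqrt q$. The equations (2.2) become
$$a=\sqrt q\,\mathbb E(Z-\Delta)_+,\qquad a^2=\mathbb E(Z-\Delta)_+^2,\qquad a^2=\Pr(Z>\Delta). \tag{A.13}$$
The last two right-hand sides differ by $-\Delta\,\mathbb E(Z-\Delta)_+$. Hence the only solution is $(a,q,\lambda)=(1/\sqrt2,\pi,0)$, and the Jacobian of the system is non-singular there. This solution has $\mathbb Ef'^2=1$.

*Proof of theorem 3.3(a).* By lemma A.4 and (A.4), MBL-PU reaches an arbitrarily small residual, with norms tending to $\sqrt\pi$. Apply lemma A.6(i) with $g=1$ and $\rho=2$. The profile is within $\delta$ of an exact saddle point on $\mathcal K^2$. For small $\delta$, the norm constraints are inactive at that saddle point, so it is a Nash equilibrium. Finally, $|x-x'|_1\le\|X-X'\|$. ∎

*Proof of theorem 3.3(c).* We look for an equilibrium in which one prescribed action of each player carries almost all of the Euclidean norm of the strategy. The other actions in the support can then be found among the good replies to the prescribed ones.

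*The rule.* Fix $\varepsilon<1/10$, and put $\ell=\sqrt{2\log n}$. For $s\le n^\varepsilon$, let
$$\mathcal I_s=\{s\}\cup\{i:R_1(i,s)\ge(1-\varepsilon)\ell\},\qquad\mathcal J_s=\{s\}\cup\{j:R_2(s,j)\ge(1-\varepsilon)\ell\}.$$
Playing $(s,s)$ reveals both sets. Each has expected size at most $1+n^{2\varepsilon}$, so w.h.p. all their members can be played within $n^{4\varepsilon}$ rounds in total. The rule then knows the payoff vectors of every profile supported on $\mathcal I_s\times\mathcal J_s$. Let $\mathcal E_s$ be the event that one of these profiles is a Nash equilibrium of the whole game. If some $\mathcal E_s$ occurs, the rule plays that equilibrium.

W.h.p. the sets $\mathcal I_s$ are pairwise disjoint, and so are the sets $\mathcal J_s$. Condition on the first $\lfloor n^\varepsilon\rfloor$ columns of $R_1$ and rows of $R_2$. When the sets are disjoint, the events $\mathcal E_s$ depend on disjoint entries and are conditionally independent. Their conditional probabilities are then the variables
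$$\pi_s=\Pr(\mathcal E_s\mid\text{column $s$ of }R_1,\ \text{row $s$ of }R_2),$$
which are independent and identically distributed. The failure probability is thus at most $o(1)+(1-\Pr(\mathcal E_1))^{\lfloor n^\varepsilon\rfloor}$. Since $\varepsilon$ is arbitrary, it remains to prove that $\Pr(\mathcal E_1)\ge n^{-o(1)}$.

*The equilibria to be counted.* Put $\theta=(\log\ell)^{1/4}$ and $m=\lceil(10\ell/(\varepsilon\theta))^2\rceil$. Then $m=o(\log n)$, so factors $e^{O(m)}$ are $n^{o(1)}$. Define $t\sim\ell$ by $\Pr(Z>t)=m/n$. Let $n'=\lfloor\frac n2\Pr(\theta\le Z\le2\theta)\rfloor=n\ell^{-o(1)}$. Since $ne^{-t^2/2}\ge mt$, for large $n$ we have
$$\nu:=n'e^{-t^2/2}/m\ge1 .$$

Condition on row 1 of $R_1$ and column 1 of $R_2$. W.h.p. both $(1,1)$ entries are at most $\theta$ in absolute value. W.h.p. we can also select $n'$ rows $i\neq1$ with $R_2(i,1)\in[\theta,2\theta]$, and $n'$ columns $j\ne1$ with $R_1(1,j)\in[\theta,2\theta]$.

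Let $I$ and $J$ be sets of $m$ selected rows and columns. Let $w_i\in\mathbb R^{m+1}$ be row $i$ of $R_1$ restricted to $\{1\}\cup J$. Let $E_1(I,J)$ be the event that $I\subset\mathcal I_1$ and that some unit vector $y\ge0$ satisfies
$$w_i\cdot y=w_1\cdot y\ge t\quad(i\in I),\qquad w_i\cdot y\le t\quad(i\notin I\cup\{1\}).$$
Define $E_2(I,J)$ in the same way from $R_2$, with the players exchanged. The two families of events are independent. If both events occur, the two normalised vectors form an equilibrium as required by $\mathcal E_1$. Let $\mathcal N$ count the pairs $(I,J)$ for which both occur.

*First moment.* Let $\bar w$ be the mean of $(w_i)_{i\in I}$, and let $E$ be the plane orthogonal to all $w_i-\bar w$ with $i\in I$. This plane is uniformly distributed. The plane $E$, the vector $\bar w$ and the Gram matrix of the $w_i-\bar w$ are independent.

Let $\Omega_\kappa$ consist of the non-negative unit vectors whose coordinates in $J$ lie in $[\kappa/(2\sqrt m),\kappa/\sqrt m]$. For fixed $\kappa\in(0,1)$, it has spherical measure $e^{-O(m)}$. On $\Omega_{\varepsilon/2}$ we have $w_1\cdot y\ge2t$, and on $\Omega_{\varepsilon/50}$ we have $w_1\cdot y\le t/2$.

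The plane $E$ has the law of the span of two independent uniform unit vectors, so it meets both sets with probability $e^{-O(m)}$. In that case it contains an arc of non-negative unit vectors with $y_1\ge1-\varepsilon/2$, along which $w_1\cdot y$ takes every value in $[t/2,2t]$. Since $|w_1|_2=O(\ell)$, there is a subarc of length at least $\ell^{-3}$ on which $w_1\cdot y\in[t,t+1/t]$.

For $y$ in this subarc, let $y^\perp$ be its rotation by a right angle in $E$. Consider the points
$$(w_1\cdot y)\,y+\sigma y^\perp,\qquad|\sigma|\le1 .$$
For distinct $y$, they lie on distinct lines through the projection of $w_1$ onto $E$, which has norm at least $2t$. The parametrisation is therefore injective, and its Jacobian $|w_1\cdot y^\perp-\sigma|$ is at least $1$. So the points fill an area of at least $\ell^{-3}$, and their squared norms are at most $t^2+4$. The projection of $\bar w$ onto $E$ is one of them with probability at least $n^{-o(1)}e^{-mt^2/2}$. When it is, $w_i\cdot y=w_1\cdot y\ge t$ for all $i\in I$.

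With conditional probability at least $1/2$, we also have $|w_i-(w_1\cdot y)y|_2\le3\sqrt m=o(\ell)$ for all $i\in I$. This gives $R_1(i,1)\ge(1-\varepsilon)\ell$, so $I\subset\mathcal I_1$. The remaining rows are independent of $y$, and all satisfy $w_i\cdot y\le t$ with probability at least $(1-m/n)^n\ge e^{-2m}$.

Altogether $\Pr(E_1(I,J))\ge n^{-o(1)}e^{-mt^2/2}$. Since $\binom{n'}m\ge(n'/m)^m$, we obtain
$$\mathbb E\mathcal N\ge n^{-o(1)}\nu^{2m}.$$

*Second moment.* Take $m+1-d$ affinely independent fixed points and $d\ge1$ independent standard Gaussian points in $\mathbb R^{m+1}$. The hyperplane through all of them has distance at least $t$ from the origin with probability at most $e^{-dt^2/2}$. Indeed, its normal lies in the plane orthogonal to the differences within each of the two groups. That plane is independent of the mean of the Gaussian points, and the distance is at most the norm of the projection of this mean onto the plane.

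Apply this first to the rows in $I$, and then, conditionally on them, to the rows in $I'\setminus I$. We obtain
$$\Pr\big(E_1(I,J)\cap E_1(I',J')\big)\le e^{-(m+|I'\setminus I|)t^2/2},$$
and likewise for $E_2$. For $d\le m$, we have $\binom{n'}de^{-dt^2/2}\le(m\nu)^d/d!\le(e\nu)^m$. Hence
$$\mathbb E\mathcal N^2\le\Big(\sum_{d=0}^m\binom{n'}m\binom md\binom{n'}de^{-(m+d)t^2/2}\Big)^2\le e^{O(m)}\nu^{4m}.$$
Therefore $\Pr(\mathcal N>0)\ge(\mathbb E\mathcal N)^2/\mathbb E\mathcal N^2\ge n^{-o(1)}$. ∎

### A.7 Explicit regimes

*Proof of proposition 4.1.*

*Strong perturbation.* Let $\nu=\mu+\tau\to\infty$. Take $(a,q)\in[g/(2\nu),2g/\nu]\times[1,2]$, with $\lambda$ chosen so that $\mathbb Ef=1$. The function $h'(u)/\nu$ has the sign of $u-1$, and is uniformly small exactly when $u$ is near $1$. Also $f(z)\le1+|z-\lambda|/a$.

For fixed $\delta>0$ and large $\nu$, the choice $\lambda=\delta\nu$ would therefore give $\mathbb Ef<1$, and $\lambda=-\delta\nu$ would give $\mathbb Ef>1$. Hence $\lambda=o(\nu)$. On $|Z|\le\sqrt\nu$, we then have $f\to1$ and $\nu f'\to1$ uniformly, and the complement contributes exponentially little. So $(a,q)\mapsto(g\,\mathbb Ef',\mathbb Ef^2)$ maps the box into itself. A fixed point is a cavity solution, and it has $\mathbb Ef'^2\to0$.

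*Weak perturbation.* For a stable solution, put $X=f(\sqrt qZ)$. Jensen's inequality under the probability density $X^2/q$, followed by (G3), gives
$$q\log q\le\mathbb E[X^2\log(X^2/q)]\le2q\,\mathbb Ef'^2\le2q.$$
Thus $q\le e^2$. For $\mu,\tau\le1$, lemma A.2(ii) gives $a=g\,\mathbb E[ZX]/\sqrt q\in[gb_0/e,1]$, and $\lambda$ is then bounded too.

Consider stable solutions with $\mu+\tau\to0$ and $g\to g_\infty>0$. Along a subsequence $(a,q,\lambda)$ converges, and $f,f'$ converge almost everywhere. The limit is a stable solution for $h=0$. By (3.1), this forces $g_\infty=1$, which completes part (a). By (A.13), the limit is then $(1/\sqrt2,\pi,0)$.

*Near zero-sum games.* Let $(g,\mu,\tau)\to(1,0,0)$. The equations (2.2) depend continuously on these parameters, and the solution of (A.13) is non-degenerate. By invariance of the Brouwer degree, there are cavity solutions converging to $(1/\sqrt2,\pi,0)$. We have just shown that stable solutions must converge to this point. It therefore suffices to evaluate (3.1) along such sequences.

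Let $\varphi_q$ be the $N(0,q)$ density. Substituting $u=f(z)$ gives
$$\mathbb E[h''(f)f'^2]=\int_0^\infty\frac{h''(u)}{a+h''(u)}\,\varphi_q\big(\lambda+au+h'(u)\big)\,du .$$
Here $\varphi_q(0)\to1/(\pi\sqrt2)$, while $a$ and $\mathbb Ef'$ tend to $1/\sqrt2$.

For $\tau=0$, put $u=\sqrt\mu\,v$. The fraction becomes $1/(1+av^2)$. By dominated convergence, the left side of (3.1) is $(1+o(1))\,2^{-3/4}\sqrt\mu$. This proves (b).

For $\mu=0$, the fraction is $\tau/(\tau+au)$. For fixed $\delta>0$, the ranges $u<\tau$ and $u>\delta$ contribute $O(\tau)$. Between them, the argument of $\varphi_q$ is $O(\delta)+o(1)$. Letting $\delta\to0$ shows that the left side of (3.1) is $(1+o(1))\frac{\sqrt2}\pi\,\tau\log(1/\tau)$. This proves (c). ∎
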